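\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\KL}{D_{KL}}
\newcommand{\Hel}{\operatorname{Hel}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\artanh}{\operatorname{artanh}}

\title{Actions Remember What Windows Forget:\\ A Square Law For Zero-Shot Policy Adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive robot policies infer unknown dynamics from a window of their last $H$ interactions. The window is usually treated as a sample of size $H$, which limits regret to order $H^{-1/2}$, and the feedback from the inferred latent into later windows is treated as a disturbance. We prove that an encoder fitted to its own rollouts uses this feedback as memory, and that its window is then worth on the order of $H^2$ samples. For $K$ latent codes and any distribution over MDPs, the average regret over $T$ episodes is $\tilde O(K/H+\sqrt{K/T}+\varepsilon)$, where $\varepsilon$ is the excess training loss. This needs no mixing, smoothness or identifiability. For continuous latents sampled at every step, the long-run squared error under excitation is $O(H^{-2})$. When each step gives an unbiased reading of variance $\sigma^2$, we determine the worst-case long-run error exactly for every $H$, and it is asymptotic to $(\pi\sigma/2H)^2$. Both exponents are tight for trained encoders, and a loop that contracts with a fixed margin cannot attain the second.
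\end{abstract}

\section{Introduction}
A robot that picks up a load or steps onto ice must change its behavior without being retrained. The common solution is to encode the last $H$ states and actions into a latent vector and to condition the policy on it. Rapid Motor Adaptation (RMA; \citealp{rma}) trains the encoder to predict a privileged latent. Latent Dynamics Geometries (LDG; \citealp{ldg}) uses a stochastic encoder and replaces the privileged target by a contrastive loss. Both fit the encoder to trajectories that the adaptive policy itself has generated.

This architecture contains a feedback loop: the latent determines the action, the action enters the window, and the window determines the next latent. \citet{ldg} make the loop explicit through a recursion on window distributions. Their bounding sequence converges only under the small-gain condition $L_\pi L_EH<1$ on the Lipschitz constants of the policy and the encoder, and they recommend making the encoder smooth. Their regret bound does not tend to zero as the window grows. A basic question therefore remains: \textit{how well does a trained window encoder adapt in closed loop?}

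The natural guess is that it does at best as well as an estimator with $H$ samples. We show that it does quadratically better. Each action in the window was computed from an earlier window, so it carries evidence that has since been discarded. An encoder fitted to its own rollouts must use that evidence, because otherwise its loss could be lowered. For sampled latents, the $H$ latents in a window pass on all but a fraction of about $1/H$ of what was known, while the $H$ transitions add $H$ fresh samples. Gain and loss balance at about $H^2$ samples.

We prove this \textit{square law} in three forms. Theorem~\ref{thm:codes} gives regret $\tilde O(K/H)$ in long deployments for arbitrary dynamics, and shows that a window of $\sqrt{KT}$ episodes attains, up to logarithms, the minimax rate of a learner that remembers all $T$. Theorem~\ref{thm:cont} covers continuous latents and time-varying dynamics, and asks only two first-order conditions of the trained network. Theorem~\ref{thm:exact} finds the exact constant. Two lower bounds (Theorems~\ref{thm:lower} and~\ref{thm:gain}) complete the picture: the rate $1/H$ is tight, and the square law requires a loop gain of at least $1-O(\log H/H)$. We characterize encoders that fit their own rollouts; we do not analyze the optimizer that finds them.

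\section{Related Work}
\textbf{On-Policy Training With Hidden Context.} Forward training and DAgger~\citep{forward,dagger} fit a student on its own trajectories, and a model that is optimal for the data it induces is called performatively stable~\citep{perdomo}. \citet{ortega} and \citet{swamy} show that an on-policy student with the \textit{full} history should draw no evidence from its own actions, and the latter prove that it asymptotically matches the expert under identifiability and recoverability. \citet{dpt} and \citet{poddar} relate supervised pretraining and on-policy distillation to posterior sampling. Our results concern truncated histories, for which the student's actions do carry evidence. The Pinsker step in Lemma~\ref{lem:decomp} is taken from \citet{russo}.

\textbf{Finite Windows.} Sliding-window Thompson sampling~\citep{trovo} uses a window through the likelihood of its outcomes. For learners that see only the last $H$ reward vectors, \citet{schneider} prove that the optimal regret per round has order $H^{-1/2}$. Guarantees for window policies in POMDPs~\citep{demirci,jordan} rely on the filter forgetting its initial condition, so that old data can be dropped. Our rate comes from old data that are no longer in the window.

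\textbf{Actions As Memory.} The idea of storing information in past actions goes back at least to \citet{robbins}. \citet{geiger} design action codes for a two-hypothesis bandit whose error, under a combinatorial conjecture, is doubly exponentially small in $H$, and they study trained policies numerically. Hand-built codes can thus outperform the square law. In social learning, \citet{vives} studies inference from noisy reports of earlier beliefs, and \citet{banerjee} compare a Bayesian agent with one who imitates a predecessor. Our proofs use a quantitative form of that comparison. To our knowledge, no earlier work determines how much memory supervised on-policy training puts into the actions.

\section{Preliminaries}
The dynamics are indexed by a parameter $\theta$ drawn from the training distribution, and the latent-conditioned policy $\pi(\cdot|s,z)$ is fixed. A deployment has rounds $t=0,\dots,T-1$. In round $t$ the agent selects a latent $z_t$, acts with it, and obtains a record $X_t$ that contains $z_t$ and the outcome. If the action is an injective function of the latent at each state, then states and actions already determine $z_t$; otherwise the latent must be logged. We write
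\[
W_t^j=(X_k)_{\max(t-j,0)\le k<t},\qquad W_t=W_t^H .
\]
Every deployment starts from an empty window. The letters $c,C$ denote positive absolute constants.

\begin{definition}
A \textit{window encoder} draws $z_t$ from a distribution $\hat q(\cdot|W_t)$ using fresh randomness. A \textit{clocked} window encoder may also depend on $t$. Neither has any other state.
\end{definition}

\begin{definition}
The \textit{forward-trained encoder} for a target variable is the clocked encoder that draws $z_t$ from the conditional law of the target given $W_t$. This law is computed with the same encoder running in rounds $0,\dots,t-1$.
\end{definition}

The forward-trained encoder exists by induction on $t$. It is the population solution of forward training with the logarithmic loss.

\section{Methods}
\subsection{Regret Under Arbitrary Dynamics}
Suppose the latent is one of $K$ codes and a round is one episode. Given $\theta$, $z_t$ and the past, the episode has a law that depends only on $(\theta,z_t)$. Its return $Y_t\in[0,1]$ is part of the record and has mean $\mu_\theta(z_t)$. Nothing else is assumed about the MDPs. The training label is a best code $Z=Z(\theta)\in\arg\max_i\mu_\theta(i)$, and we put $\mu^*=\mu_\theta(Z)$.

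Let $\tau$ be uniform on $\{0,\dots,T-1\}$ and independent of the deployment. Let $W=W_\tau$, or $W=(\tau,W_\tau)$ if the encoder is clocked. With $\Ent$ denoting entropy, the average regret and the excess on-policy loss are
\[
\Reg=\E[\mu^*-Y_\tau],\qquad \varepsilon=\E[-\log\hat q(Z|W)]-\Ent(Z|W).
\]
If $\hat q$ is a softmax over similarities to $K$ keys, this is an InfoNCE loss. If each training domain has its own best code, the label is the identity of the domain, and no physical parameter is needed.

\begin{theorem}[Square Law For Regret]\label{thm:codes}
For all $K,H\ge2$, every training distribution and every window encoder, clocked or not,
\[
\Reg\le C\log H\left(\frac KH+\sqrt{\frac{K\log K}{T}}+\varepsilon\right).
\]
\end{theorem}

The proof is in Appendices~\ref{app:info} and~\ref{app:codes}. The forward-trained encoder has $\varepsilon=0$, and for finite record spaces so does some encoder without a clock (Lemma~\ref{lem:exist}). Regret of order $\sqrt{K/T}$ is unavoidable for $T\ge K$ even with unlimited memory~\citep{auer}. Hence $H\asymp\sqrt{KT}$ suffices for the minimax rate up to logarithms.

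To see the mechanism, take $\varepsilon=0$, and let $D_j$ be the information about $Z$ that is lost when the window is cut to its last $j$ records. We show that
\[
D_j-D_{j+1}\ \ge\ \underbrace{\frac{D_j^2}{2eK}}_{\text{(I) Latent}}+\underbrace{I_j^Y}_{\text{(II) Outcome}}-\underbrace{\frac{\log K}{T}}_{\text{(III) Cold Start}},
\]
where $I_j^Y$ is the information supplied by one more return. For large $T$, term (I) forces $D_{H/2}=O(K/H)$. The remaining $H/2$ returns share this budget, so one of them supplies only $O(K/H^2)$. The usual chain rule would give $O(\log K/H)$. Regret then scales as $(KI_j^Y)^{1/2}$, up to terms that we show to be $\tilde O(K/H)$.

\begin{remark}
Regret is nonnegative for each $\theta$. The bound therefore holds, multiplied by $B$, under any target distribution whose density with respect to the training distribution is at most $B$.
\end{remark}

\subsection{Continuous Latents And Time-Varying Dynamics}
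Now a round is one transition, there are no resets, and $X_t=(s_t,z_t,a_t,s_{t+1})$. The dynamics follow a random path $\theta_t\in\mathbb R^d$, drawn before deployment, with $\E|\theta_{t+1}-\theta_t|^2\le v^2$. Let $\mathcal F_t$ contain this path and everything that happens before $z_t$ is drawn. Write $z_t=m_t+\xi_t$, where $m_t$ is the mean of the encoder's output, so that $\E[\xi_t|\mathcal F_t]=0$. Define
\[
V=\frac1T\sum_{t<T}\E|\theta_t-m_t|^2,\qquad S^2=\frac1T\sum_{t<T}\E|\xi_t|^2 .
\]
Fix $1\le n\le H$. A bar denotes an average over the previous $n$ steps, as in $\bar z_t=\frac1n\sum_{j=1}^nz_{t-j}$.

\begin{assumption}\label{as:exc}
We have $|\theta_t-m_t|\le R$. There is a function $g(x;m)\in\mathbb R^d$, $1$-Lipschitz in $m$, such that $w_t=g(X_t;\theta_t)$ satisfies $\E[w_t|\mathcal F_t]=0$ and $\E|w_t|^2\le\sigma^2$. Let $\bar g_t(m)=\frac1n\sum_{j=1}^ng(X_{t-j};m)$. For some $\lambda\in(0,1]$ and each $t\ge n$, with probability at least $1-\delta$,
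\[
(\theta_t-m_t)^\top\big(\bar g_t(m_t)-\bar g_t(\theta_t)\big)\ge\lambda|\theta_t-m_t|^2 .
\]
\end{assumption}

\begin{remark}
The function $g$ plays the role of the negative gradient of a decoder loss. For a nonlinear plant $s'=f(s,a)+\Phi(s,a)\theta+\text{noise}$ with $\|\Phi\|\le1$, take $g=\Phi^\top(s'-f-\Phi m)$. The last condition then follows from the usual excitation condition $\frac1n\sum\Phi^\top\Phi\succeq\lambda I$.
\end{remark}

\begin{definition}\label{def:fit}
The encoder is \textit{$\eta$-fitted} if, for both $u_t=\bar z_t-m_t$ and $u_t=\bar g_t(m_t)$ (with $u_t=0$ for $t<n$) and all $\alpha\in\mathbb R$,
\[
\frac1T\sum_{t<T}\E|\theta_t-m_t-\alpha u_t|^2\ge(1-\eta)V .
\]
\end{definition}

Both sides are evaluated on the same rollouts. The definition says that the regression loss cannot be lowered much by moving toward the recent latents, or by a gradient step on the decoder loss. It does not require Bayes optimality or a clock.

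\begin{theorem}[Square Law For Tracking]\label{thm:cont}
Under Assumption~\ref{as:exc}, every $\eta$-fitted encoder with $\eta\le\lambda^2/4$ satisfies
\[
V\le C\left[\frac{\sigma S}{\lambda n}+\frac{\eta\sigma^2}{\lambda^2n}+\Big(\frac{\sigma^2v}{\lambda^2}\Big)^{2/3}+\Big(\frac{nv}{\lambda}\Big)^2+\frac{\sigma R}{\lambda\sqrt T}+\frac{R^2}{\lambda}\Big(\delta+\frac nT\Big)\right].
\]
If $S^2\le V$, the first term can be replaced by $\sigma^2/(\lambda n)^2$.
\end{theorem}

The proof is in Appendix~\ref{app:cont}. An encoder with calibrated variance has $S^2=V$, and the forward-trained encoder also has $\eta=0$. Suppose $S^2\le V$, treat $\lambda$ as a constant, and let $1/T$ and $\delta$ be negligible. For fixed dynamics, $n=H$ gives $V=O(\sigma^2/H^2+\eta\sigma^2/H)$. Thus any $\eta=o(1)$ beats the $H$-sample rate, and $\eta\le1/H$ gives the full square law. If acting with latent $z$ has Bellman gap at most $L|\theta_t-z|$, the mean gap per step is at most $L\sqrt{V+S^2}$, which is then $O(L\sigma/H)$.

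Under drift $v\le\sigma$, a moving average of $N$ samples has error of order $\sigma^2/N+v^2N^2$. Its minimum $(\sigma^2v)^{2/3}$ needs $N\asymp(\sigma/v)^{2/3}$. With $\eta\le1/n$, Theorem~\ref{thm:cont} reaches the same error at $n\asymp\sqrt N$.

\subsection{The Exact Worth Of A Window}
Let $\omega_H$ be the unique root in $(0,\frac\pi{2H})$ of $3\tan(H\omega)\tan(\omega/2)=1$, and set
\[
\kappa_H=4\sin^2(\omega_H/2)=(1+o(1))\frac{\pi^2}{4H^2}.
\]

\begin{theorem}[Sharp Constant]\label{thm:exact}
Let $\theta\in\mathbb R$ be constant in time, with any distribution of finite variance. Suppose each record determines a reading $y_t=\theta+w_t$ with $\E[w_t|\mathcal F_t,z_t]=0$ and $\E w_t^2\le\sigma^2$. The error $V_t=\E(\theta-m_t)^2$ of the forward-trained encoder for $\theta$ satisfies
\[
V_t\le\sigma^2\Big(\frac6t+\frac3{H^2}\Big)\quad(t\ge1),\qquad \limsup_{t\to\infty}V_t\le\kappa_H\sigma^2 .
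\]
For every $H\ge1$ and $\kappa<\kappa_H$, there is such a system with $V_t\ge\kappa\sigma^2$ for all $t$.
\end{theorem}

The proof is in Appendix~\ref{app:exact}, and it applies to each coordinate of a vector parameter. In this model, the window $H=50$ used by \citet{ldg} is worth more than a thousand readings.

\section{Solvable Examples}
\subsection{Tightness Of The Regret Bound}
Let $Z$ be uniform on $\{\pm1\}$, and let code $z\in\{\pm1\}$ give a Bernoulli return of mean $(1+\Delta zZ)/2$. The record is $(z_t,Y_t)$. Call an encoder \textit{likelihood-based} if it uses the window only through the likelihood ratio of the returns given the codes. Sliding-window Thompson sampling with the true prior is an example.

\begin{theorem}\label{thm:lower}
For all $H,T\ge1$:
\begin{enumerate}
\item[(a)] if $\Delta=1/(2\sqrt H)$, every likelihood-based encoder has $\Reg\ge1/(12\sqrt H)$;
\item[(b)] if $\Delta=c/H$ for a suitable absolute constant $c$, the forward-trained encoder has $\Reg\ge3c/(8H)$.
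\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. With Theorem~\ref{thm:codes}, it shows that on-policy training changes the worst-case exponent from $1/2$ to exactly $1$.

\subsection{Smoothness Versus Memory}
Consider disturbance rejection with $s_{t+1}=\theta+a_t+w_t$ and $a_t=-z_t$, where the $w_t$ are independent standard Gaussians. The record $(a_t,s_{t+1})$ is equivalent to $(z_t,y_t)$ with $y_t=\theta+w_t$. Write an encoder as $z_t=f_t(\mathbf y,\mathbf z,\varsigma_t)$, where $\mathbf y,\mathbf z$ are the readings and latents in the window and $\varsigma_t$ is a fresh seed. It has \textit{loop gain} at most $\beta$ if every $f_t$ is $\beta$-Lipschitz in $\mathbf z$ for the maximum norm. The condition $\beta<1$ is a pathwise analogue of the small-gain condition of \citet{ldg}.

\begin{theorem}\label{thm:gain}
Let $\theta$ be uniform on $[-1,1]$. Every encoder with values in $[-1,1]$ and loop gain at most $\beta<1$ satisfies, for all $t$,
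\[
\E(\theta-z_t)^2\ge\frac{c\,(1-\beta)}{H\log\big(2H/(1-\beta)\big)} .
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. By Theorem~\ref{thm:exact}, the forward-trained encoder has $\E(\theta-z_t)^2=2V_t\le18/H^2$ for $t\ge H^2$. Its loop gain is therefore at least $1-O(\log H/H)$. A regularizer that holds the gain a fixed distance below one loses a factor of order $H/\log H$ in squared error.

\section{Conclusion}
A window encoder that samples its latent and fits its own rollouts has an effective memory quadratic in its window length. The memory is carried by the feedback loop that a small-gain design suppresses.

Several questions remain. We do not show that gradient descent reaches a small $\varepsilon$ or $\eta$, we keep the latent-conditioned policy fixed, and we do not cover dynamics outside the training support. We also do not know whether the factor $K$ in $K/H$ is necessary, or whether Theorem~\ref{thm:cont} has an analogue without excitation. The results are theoretical and have not been tested on robots.

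\appendix
\section{Proofs}
\subsection{Notation And Elementary Facts}
Let $\Hel^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, which is at most $\KL(P\|Q)$. The identity $p-q=2\sqrt p(\sqrt p-\sqrt q)-(\sqrt p-\sqrt q)^2$ and the inequality $p\le2q+2(\sqrt p-\sqrt q)^2$ give
\begin{align}
|\E_Pf-\E_Qf|&\le2\Hel(P,Q)\sqrt{\E_Pf^2}+\Hel^2(P,Q)&&(|f|\le1),\label{eq:h1}\\
\E_Pf&\le2\E_Qf+2\Hel^2(P,Q)&&(0\le f\le1).\label{eq:h2}
\end{align}

Through Appendix~\ref{app:codes} we work in the setting of Theorem~\ref{thm:codes}, with $\varepsilon<\infty$. Write $z=z_\tau$, $Y=Y_\tau$, $q_i=\P(Z=i|W)$ and $\hat q_i=\hat q(i|W)$. Then $\varepsilon=\E\KL(q\|\hat q)$ and $\P(z=i|\theta,W)=\hat q_i$. Let $G_j=W_\tau^j$, together with $\tau$ if the encoder is clocked, so that $G_H=W$. Define
\begin{gather*}
h_j=\Ent(Z|G_j),\qquad D_j=h_j-h_H\ge0,\qquad U_j=\E\Var(\mu^*|G_j),\\
I_j^z=I(Z;z|G_j),\qquad I_j^Y=I(Z;Y|G_j,z).
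\end{gather*}
For a fixed $j$, put
\[
x_i=\P(Z=i|G_j),\quad\hat x_i=\P(z=i|G_j),\quad J_i=\P(Z=z=i|G_j)=\E[q_i\hat q_i|G_j].
\]
Since $\varepsilon<\infty$, almost surely $x_i>0$ implies $J_i>0$. Terms with a factor $x_i=0$ are omitted. Joint convexity of relative entropy gives
\begin{equation}\label{eq:xx}
\E\Hel^2(x,\hat x)\le\E\KL(x\|\hat x)\le\varepsilon .
\end{equation}
Finally, let $P_i$ be the law of $(\theta,W)$ given $G_j$ and $Z=i$. Let $Q_i$ be its law given $G_j$ and $Z=z=i$, and set $\Lambda_j=\E\sum_ix_i\KL(P_i\|Q_i)$.

\begin{lemma}\label{lem:exist}
If records take finitely many values, some encoder without a clock has $\varepsilon=0$.
\end{lemma}
\begin{proof}
The joint law $\P_{\hat q}$ of $(Z,W)$ is polynomial in $\hat q$. For $\alpha>0$, Brouwer's theorem gives an encoder with
\[
\hat q(i|w)=\frac{\P_{\hat q}(Z=i,W=w)+\alpha}{\P_{\hat q}(W=w)+K\alpha}.
\]
Any limit point as $\alpha\to0$ satisfies $\hat q(i|w)\P_{\hat q}(W=w)=\P_{\hat q}(Z=i,W=w)$.
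\end{proof}

\subsection{Information Lemmas}\label{app:info}
\begin{lemma}[Shift Lemma]\label{lem:shift}
For $1\le j<H$, we have $D_{j+1}\le D_j-I_j^z-I_j^Y+b$, where $b=(\log K)/T$.
\end{lemma}
\begin{proof}
Let $h'=\Ent(Z|G_j,X_\tau)$. The chain rule gives $h'\le h_j-I_j^z-I_j^Y$. The pair $(W_\tau^j,X_\tau)$ is the window $W_{\tau+1}^{j+1}$. So $h_{j+1}$ and $h'$ are the same conditional entropy, taken at a time uniform on $\{0,\dots,T-1\}$ and on $\{1,\dots,T\}$ respectively. Let $h^\circ$ be its value at a time uniform on $\{1,\dots,T-1\}$ (zero if $T=1$).

Time $0$ is recognized by its empty window, so $h_{j+1}=\frac1T\Ent(Z)+(1-\frac1T)h^\circ$. Conditioning on whether the time equals $T$ can only lower entropy, so $h'\ge(1-\frac1T)h^\circ$. Hence $h_{j+1}\le h'+b$.
\end{proof}

The next lemma says that whenever the full window knows more than the short one, a single sampled latent reveals part of the difference.

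\begin{lemma}[Latent Information Lemma]\label{lem:latent}
For $1\le j\le H$, we have $D_j+\Lambda_j\le\varepsilon+\sqrt{2eK\,I_j^z}$.
\end{lemma}
\begin{proof}
Bayes' rule gives $dQ_i/dP_i=\hat q_ix_i/J_i$. Therefore
\[
\sum_ix_i\KL(P_i\|Q_i)=\sum_ix_i\log\frac{J_i}{x_i^2}+\sum_ix_i\log x_i+\E[-\log\hat q_Z|G_j].
\]
The last two terms have expectations $-h_j$ and $h_H+\varepsilon$, so
\begin{equation}\label{eq:ident}
D_j+\Lambda_j=\varepsilon+\E\sum_ix_i\log(J_i/x_i^2).
\end{equation}
Let $x_i'=\max(\hat x_i,x_i/e)$ and $r_i=\log\frac{J_i}{x_ix_i'}$. Both possible values of $x_i'$ satisfy $x_i\log(x_i'/x_i)\le\hat x_i-x_i$. Summing over $i$ gives
\begin{equation}\label{eq:xr}
\sum_ix_i\log(J_i/x_i^2)\le\sum_ix_ir_i .
\end{equation}

Let $\phi(u,u')=u\log(u/u')-u+u'\ge0$. For a fixed value of $G_j$, the mutual information of $Z$ and $z$ is
\[
\iota=\sum_{i,k}\phi\big(\P(Z=i,z=k|G_j),\,x_i\hat x_k\big)\ge\sum_i\phi(J_i,x_i\hat x_i).
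\]
If $r_i>0$, then $x_i\hat x_i\le x_ix_i'<J_i$. Since $\phi(J_i,\cdot)$ decreases on $(0,J_i]$,
\[
\phi(J_i,x_i\hat x_i)\ge\phi(J_i,x_ix_i')=x_ix_i'\int_0^{r_i}ue^u\,du\ge\frac{(x_ir_i)^2}{2e}.
\]
Cauchy--Schwarz gives $\sum_ix_ir_i\le\sqrt{2eK\iota}$. Combine this with \eqref{eq:ident}, \eqref{eq:xr} and $\E\sqrt\iota\le\sqrt{I_j^z}$.
\end{proof}

\begin{lemma}[Truncation Lemma]\label{lem:trunc}
With $A=2eK$, we have $D_j\le\varepsilon+\sqrt{Ab}+\max(b,A/j)$ for $1\le j\le H$.
\end{lemma}
\begin{proof}
Let $u_j=D_j-\varepsilon-\sqrt{Ab}$, so that $u_1\le\log K\le A$. If $u_j<0$, Lemma~\ref{lem:shift} gives $u_{j+1}\le b$. If $u_j\ge0$, Lemma~\ref{lem:latent} gives $I_j^z\ge(u_j+\sqrt{Ab})^2/A\ge u_j^2/A+b$, and hence
\[
u_{j+1}\le u_j-\frac{u_j^2}{A}\le\frac{u_j}{1+u_j/A}.
\]
The right side is at most $b$ if $u_j\le b$, and at most $A/(j+1)$ if $u_j\le A/j$. The claim follows by induction.
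\end{proof}

\subsection{Regret Bound}\label{app:codes}
\begin{lemma}[Regret Decomposition]\label{lem:decomp}
For $1\le j\le H$,
\[
\Reg\le C\left(\sqrt{KI_j^Y}+\Lambda_j+\varepsilon+\sqrt{(\Lambda_j+\varepsilon)U_j}\right).
\]
\end{lemma}
\begin{proof}
Let $\nu=\E[\mu^*|G_j]$ and $\nu_i=\E[Y|G_j,z=i]$. Note that $\E_{Q_i}\mu^*=\E[Y|G_j,Z=z=i]$. We split
\[
\E[\mu^*-Y|G_j]=\underbrace{\sum_ix_i(\E_{P_i}\mu^*-\E_{Q_i}\mu^*)}_{R_1}+\underbrace{\sum_ix_i(\E_{Q_i}\mu^*-\nu_i)}_{R_2}+\underbrace{\sum_i(x_i-\hat x_i)\nu_i}_{R_3}.
\]
For $R_1$, apply \eqref{eq:h1} to $f=\mu^*-\nu$. Since $\E\sum_ix_i\E_{P_i}f^2=U_j$, Cauchy--Schwarz gives $\E R_1\le2\sqrt{\Lambda_jU_j}+\Lambda_j$.

For $R_2$, write $I_j^Y$ as the mean divergence between the laws of $Y$ given $(G_j,z,Z)$ and given $(G_j,z)$. Keeping the terms with $Z=z$ and applying Pinsker's inequality,
\[
I_j^Y\ge2\,\E\sum_iJ_i(\E_{Q_i}\mu^*-\nu_i)^2 .
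\]
Moreover,
\[
x_i\le\E[q_i+\hat q_i|G_j]\le2\sqrt{J_i}+\E\big[(\sqrt{q_i}-\sqrt{\hat q_i})^2\big|G_j\big].
\]
Since $|\E_{Q_i}\mu^*-\nu_i|\le1$, we obtain $\E R_2\le\sqrt{2KI_j^Y}+\varepsilon$.

For $R_3$, apply \eqref{eq:h1} with $P=\hat x$, $Q=x$ and $f(i)=\nu_i-\nu$. By Jensen's inequality and $0\le\mu^*-\mu_\theta(z)\le1$,
\[
\E\sum_i\hat x_i(\nu_i-\nu)^2\le\E(\mu_\theta(z)-\nu)^2\le2\Reg+2U_j .
\]
With \eqref{eq:xx}, this gives
\[
\E R_3\le2\sqrt{2\varepsilon(\Reg+U_j)}+\varepsilon\le\tfrac12\Reg+5\varepsilon+2\sqrt{2\varepsilon U_j}.
\]
Add the three bounds and rearrange.
\end{proof}

\begin{lemma}\label{lem:U}
For $2\le j\le H$, we have $U_j\le C(\log j)^2\,(K/j+K/T+\varepsilon)$.
\end{lemma}
\begin{proof}
Let $N_i$ be the number of uses of code $i$ in $G_j$, and let $\hat\mu_i$ be their mean return (zero if $N_i=0$). Put $c_i=\sqrt{2\log j/(1+N_i)}$, which exceeds $1$ if $N_i=0$. Given $\theta$ and $\tau$, the successive returns of code $i$ from round $\max(\tau-j,0)$ on can be realized as the first terms of an i.i.d.\ sequence. By Hoeffding's inequality and a union bound over codes and counts, $|\hat\mu_i-\mu_\theta(i)|\le c_i$ for all $i$ with probability at least $1-2K/j$.

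On this event, the estimate $\max(0,\max_i(\hat\mu_i-c_i))\in[0,1]$ lies between $\mu^*-2c_Z$ and $\mu^*$. By \eqref{eq:h2} and \eqref{eq:xx},
\[
U_j\le\frac{2K}j+8\log j\;\E\frac1{1+N_Z}\le\frac{2K}j+16\log j\Big(\E\frac1{1+N_z}+\varepsilon\Big).
\]
Cut the deployment into $\lceil T/j\rceil$ blocks of at most $j$ rounds. At the $k$th use of a code within a block, its count is at least $k-1$. Averaging over $\tau$ gives $\E\frac1{1+N_z}\le(\frac1j+\frac1T)K(1+\log j)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:codes}]
Let $n=\lfloor\min(H/2,\sqrt{K/b})\rfloor$. If $n\le K$, then $K/H+\sqrt{Kb}$ is at least an absolute constant, and the claim follows from $\Reg\le1$. Otherwise put $\rho=K/n<1$. Then $\rho\le C(K/H+\sqrt{Kb})$ and $b\le K/n^2$. Consequently $\sqrt{Kb}\le\rho$, $nb\le\rho$ and $K/T\le2Kb\le2\rho$.

Lemma~\ref{lem:trunc} gives $D_n\le\varepsilon+C\rho$. Summing Lemma~\ref{lem:shift} and using $D_{2n}\ge0$,
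\[
\sum_{j=n}^{2n-1}(I_j^z+I_j^Y)\le D_n+nb\le\varepsilon+C\rho .
\]
So some $j\in[n,2n)$ has $K(I_j^z+I_j^Y)\le\rho(\varepsilon+C\rho)\le C(\rho+\varepsilon)^2$. For this $j$, Lemma~\ref{lem:latent} gives $\Lambda_j\le C(\rho+\varepsilon)$, and Lemma~\ref{lem:U} gives $U_j\le C(\log H)^2(\rho+\varepsilon)$. Lemma~\ref{lem:decomp} now yields $\Reg\le C\log H\,(\rho+\varepsilon)$.
\end{proof}

\subsection{Tracking Bound}\label{app:cont}
\begin{proof}[Proof of Theorem~\ref{thm:cont}]
We may assume $T>n$ and $S<\infty$. For sequences of random vectors, let $\langle u,u'\rangle=\frac1T\sum_{t=n}^{T-1}\E[u_t^\top u'_t]$, with norm $\|\cdot\|$. Put
\[
e_t=\theta_t-m_t,\qquad B=\frac{nR^2}T,\qquad\gamma_j^2=\frac1T\sum_{t=j}^{T-1}\E|e_t-e_{t-j}|^2,\qquad\Gamma^2=\frac1n\sum_{j=1}^n\gamma_j^2 .
\]
Minimizing over $\alpha$ in Definition~\ref{def:fit} shows that both test directions satisfy
\begin{equation}\label{eq:orth}
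|\langle e,u\rangle|\le\sqrt{\eta V}\,\|u\| .
\end{equation}

\textbf{1. A slowly moving error is nearly uncorrelated with recent noise.}
The triangle inequality gives $\gamma_n\le\gamma_j+\gamma_{n-j}$, and averaging over $j$ gives $\gamma_n\le2\Gamma$. Both $\xi_t$ and $w_t$ are martingale differences. Hence $\|\bar\xi\|\le S/\sqrt n$ and $\|\bar w\|\le\sigma/\sqrt n$, and both $\bar\xi_t$ and $\bar w_t$ are orthogonal to the $\mathcal F_{t-n}$-measurable vector $e_{t-n}$. Replacing $e_t$ by $e_t-e_{t-n}$ therefore gives
\begin{equation}\label{eq:noise}
|\langle e,\bar\xi\rangle|\le2\Gamma S/\sqrt n,\qquad|\langle e,\bar w\rangle|\le2\Gamma\sigma/\sqrt n .
\end{equation}

\textbf{2. The error moves slowly.}
We use $2e_t^\top(e_t-e_{t-j})=|e_t-e_{t-j}|^2+|e_t|^2-|e_{t-j}|^2$. Restricting the sum in $\gamma_j^2$ to $t\ge n$ loses at most $4B$, and the last two terms telescope to at least $-B$. Thus $\langle e,e-\bar e\rangle\ge\frac12(\Gamma^2-5B)$. The first test direction is
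\[
\bar z-m=(e-\bar e)-(\theta-\bar\theta)+\bar\xi ,
\]
where $\|e-\bar e\|\le\Gamma$ and $\|\theta-\bar\theta\|\le nv$. By \eqref{eq:orth} and \eqref{eq:noise},
\[
\tfrac12(\Gamma^2-5B)\le nv\sqrt V+\frac{2\Gamma S}{\sqrt n}+\sqrt{\eta V}\Big(\Gamma+nv+\frac S{\sqrt n}\Big).
\]
Solving this quadratic inequality gives
\begin{equation}\label{eq:Gamma}
\Gamma^2\le C\big(B+nv\sqrt V+S^2/n+\eta V\big).
\end{equation}

\textbf{3. The error is small.}
The second test direction is
\[
\bar g_t(m_t)=[\bar g_t(m_t)-\bar g_t(\theta_t)]+[\bar g_t(\theta_t)-\bar w_t]+\bar w_t .
\]
By the Lipschitz property, the two brackets have norms at most $\sqrt V$ and $nv$. By Assumption~\ref{as:exc}, the inner product of the first bracket with $e$ is at least $\lambda(V-B)-2\delta R^2$. Hence \eqref{eq:orth} and \eqref{eq:noise} give
\[
(\lambda-\sqrt\eta)V\le B+2\delta R^2+2nv\sqrt V+\big(2\Gamma+\sqrt{\eta V}\big)\frac\sigma{\sqrt n}.
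\]
Using $\sqrt\eta\le\lambda/2$ and \eqref{eq:Gamma},
\[
\lambda V\le C\left[B+\delta R^2+nv\sqrt V+\frac{\sigma R}{\sqrt T}+\sigma v^{1/2}V^{1/4}+\frac{\sigma S}n+\sigma\sqrt{\frac{\eta V}n}\right].
\]
Thus $\lambda V$ is at most $7C$ times one of the seven terms. Solving for $V$ in each case proves the bound. If $S\le\sqrt V$, the sixth case gives $V\le C\sigma^2/(\lambda n)^2$.
\end{proof}

\subsection{Sharp Constant}\label{app:exact}
\begin{proof}[Proof of Theorem~\ref{thm:exact}]
By scaling, take $\sigma=1$. If $V_t=0$, then $z_t=\theta$ and all later errors vanish, so we need only consider times with $V_t>0$. Let $V_{t,j}=\E\Var(\theta|W_t^j)$, $p_{t,j}=1/V_{t,j}$ and $p_t=p_{t,H}=1/V_t$.

\textbf{1. Recursion.}
Fix $j<H$. Let $m'=\E[\theta|W_t^j]$ and $D=V_{t,j}-V_t=\E(m_t-m')^2$. Since $z_t$ is a posterior sample,
\[
\E[(\theta-m')(z_t-m')]=D,\qquad\E(z_t-m')^2=V_{t,j}.
\]
The estimator $m'+(D/V_{t,j})(z_t-m')$ therefore has mean squared error $V_{t,j}-D^2/V_{t,j}=V_t(2-V_t/V_{t,j})$. Its error is orthogonal to $w_t$, so its best convex combination with $y_t$ has precision larger by at least $1$. That combination is a function of $W_{t+1}^{j+1}$. Hence
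\begin{equation}\label{eq:F}
p_{t+1,j+1}\ge F(p_{t,j},p_t),\qquad F(u,p)=\begin{cases}1+p^2/(2p-u),&0\le u<p,\\1+u,&u\ge p\ge0.\end{cases}
\end{equation}
The function $F$ is continuous and nondecreasing in both arguments. Let $\Psi(p)=u_H$, where $u_0=0$ and $u_{j+1}=F(u_j,p)$. By \eqref{eq:F}, for $t\ge H$,
\begin{equation}\label{eq:comp}
p_t\ge\Psi\big(\min(p_{t-H},\dots,p_{t-1})\big).
\end{equation}
For $p>0$, set $\kappa=1/p$ and $x_j=u_j/p$. Then $x_0=0$ and $x_{j+1}=\kappa+f(x_j)$, where $f(x)=1/(2-x)$ for $x\le1$ and $f(x)=x$ for $x\ge1$. Since $f$ is increasing and convex, $x_H$ is strictly increasing and convex in $\kappa$.

\textbf{2. Finite time.}
At $\kappa=0$ we have $x_j=j/(j+1)$, and the derivatives in $\kappa$ satisfy $(j+2)^2\dot x_{j+1}=(j+2)^2+(j+1)^2\dot x_j$. So $\dot x_H=(H+1)^{-2}\sum_{i=2}^{H+1}i^2\ge(H+1)/3$. By convexity,
\[
\Psi(p)\ge\frac H{H+1}\,p+\frac{H+1}3 .
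\]
Iterating \eqref{eq:comp} gives, for integers $r\ge1$ and $t\ge rH$,
\[
p_t\ge\frac{(H+1)^2}3\Big(1-\Big(\frac H{H+1}\Big)^r\Big)\ge\frac{H^2}3\cdot\frac r{H+r}.
\]
With $r=\lfloor t/H\rfloor$, this yields $V_t\le6/t+3/H^2$ for $t\ge H$. For $t<H$, the mean of the readings gives $V_t\le1/t$.

\textbf{3. Long run.}
Let $\omega=\omega_H$ and $c_j=\cos((H+\frac12-j)\omega)$. The left side of the equation defining $\omega_H$ is increasing and equals $3$ at $\pi/(2H+1)$, so $\omega<\pi/(2H+1)$. Thus $0<c_0\le\dots\le c_H=c_{H+1}$. The defining equation is equivalent to $c_1=2c_0$, and we have $c_{j+2}+c_j=(2-\kappa_H)c_{j+1}$.

It follows that $x_j=2-c_{j+1}/c_j\le1$ solves the recursion for $\kappa=\kappa_H$, with $x_0=0$ and $x_H=1$. Therefore $\Psi(p)>p$ for $p<1/\kappa_H$, and $\Psi(p)<p$ for $p>1/\kappa_H$. If $p_\infty=\liminf p_t$ is finite, \eqref{eq:comp} gives $p_\infty\ge\Psi(p_\infty)$, so $p_\infty\ge1/\kappa_H$. As $H\to\infty$, we have $\omega_H\to0$. This forces $H\omega_H\to\pi/2$ and gives the asymptotic form of $\kappa_H$.

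\textbf{4. Sharpness.}
Take the plant $s_{t+1}=\theta-z_t+w_t$ with record $(z_t,y_t)$, independent standard Gaussian noise and $\theta\sim\mathcal N(0,\Sigma)$. By induction all variables are jointly Gaussian. The estimators of Step~1 are then conditional means, and \eqref{eq:F} is an equality.

Fix $p>1/\kappa_H$. Since $\Psi(p)<p$, for large $\Sigma$ the increasing sequence $u_0=1/\Sigma$, $u_{j+1}=F(u_j,p)$ has $u_H\le p$. Because $p_{0,j}=p_{t,0}=1/\Sigma$, induction on $t$ gives $p_{t,j}\le u_j$ for all $t$ and $j$. Hence $V_t\ge1/p$ for all $t$.
\end{proof}

\subsection{Lower Bounds}\label{app:lower}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $y_k=z_k(2Y_k-1)$. Given $Z$, $z_k$ and the past, this sign has mean $\Delta Z$. Put $\ell_t=\artanh(\Delta)\sum_ky_k$, with the sum over the window. This is half the log-likelihood ratio of the returns. The regret in round $t$ is $\Delta\,\P(z_t\ne Z)$.

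(a) We have $\E[Z|\ell_t]=\tanh\ell_t$ and $\E\ell_t^2\le(1.1\Delta)^2(H+\Delta^2H^2)<4/9$. A likelihood-based encoder therefore errs with probability at least $(1-\E|\ell_t|)/2\ge1/6$.

(b) Let $\|X\|_\psi=\inf\{u>0:\E e^{X^2/u^2}\le2\}$. This norm does not increase under conditional expectation. We use the transport inequality for sub-Gaussian variables~\citep[Section~2.3 and Lemma~4.18]{blm}: there is an absolute constant $C_0$ such that, whenever $\E_PX=0$,
\begin{equation}\label{eq:transport}
(\E_QX)^2\le C_0\|X\|_\psi^2\,\KL(Q\|P).
\end{equation}
Put $r=4C_0$. If a sign $\chi$ has mean $u$ and $|u|,|u'|\le\frac12$, then
\begin{equation}\label{eq:taylor}
\E\Big(\frac{1+u\chi}{1+u'\chi}\Big)^{2r}\le e^{C_1(u-u')^2}
\end{equation}
for an absolute constant $C_1$. Indeed, the left side is smooth on this square, and at $u'=u$ it equals $1$ and has zero derivative in $u'$. Choose $\zeta=c_1/\sqrt H$, with $c_1$ so small that $8HC_1\zeta^2\le1$ and $2C_0\zeta^2H\log3\le1/16$.

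Let $x_t=\E[Z|W_t]$. This is also the mean of $z_t$ given $Z$ and the entire past. We prove by induction that
\[
|x_t|\le\tfrac12,\qquad\|x_t\|_\psi\le\zeta .
\]
The claim holds for $x_0=0$. For the step, let $t_0=\max(t-H,0)$. Given $W_{t_0}$, the probabilities of the codes in $W_t$ cancel from the likelihood ratio for $Z$. Thus $\E[Z|W_{t_0},W_t]=\tanh(\artanh x_{t_0}+\ell_t)$, and so
\begin{equation}\label{eq:split}
|x_t|\le|\E[x_{t_0}|W_t]|+|\ell_t| .
\end{equation}
For $\Delta=c/H$ with $c$ small, we have $|\ell_t|\le1/4$, and Hoeffding's inequality gives $\|\ell_t\|_\psi\le C\Delta(\sqrt H+\Delta H)\le\zeta/2$.

It remains to bound the first term. Let $\Xi$ consist of $Z$ and all records before $t_0$. View $W_t$ as a sequence of at most $2H$ signs $\chi_i$, namely the $z_k$ and $y_k$ in order. Let $u_i$ be the mean of $\chi_i$ given $\Xi$ and the earlier signs, and let $u_i'$ be its mean given only the earlier signs. Then $u_i$ is $\Delta Z$ or some $x_k$ with $k<t$, and $u_i'$ is a conditional expectation of $u_i$. For small $c$, this gives $|u_i|,|u_i'|\le\frac12$ and $\|u_i-u_i'\|_\psi\le2\zeta$. Consider
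\[
L=\frac{\P(W_t|\Xi)}{\P(W_t)}=\prod_i\frac{1+u_i\chi_i}{1+u_i'\chi_i}\le3^{2H}.
\]
Successive conditioning in \eqref{eq:taylor} shows that $L^{2r}\exp(-C_1\sum_i(u_i-u_i')^2)$ has mean at most $1$. By Cauchy--Schwarz and convexity,
\[
(\E L^r)^2\le\E e^{C_1\sum_i(u_i-u_i')^2}\le\max_i\E e^{2HC_1(u_i-u_i')^2}\le2 .
\]
Let $M=\E[\log L|W_t]$, the divergence of the posterior of $\Xi$ from its prior. Then $M\le2H\log3$, and $\E e^{rM}\le2$ by Jensen's inequality. The variable $x_{t_0}$ is a centered function of $\Xi$, so \eqref{eq:transport} gives $\E[x_{t_0}|W_t]^2\le C_0\zeta^2M$. The first term of \eqref{eq:split} is thus at most $1/4$ and has norm at most $\zeta\sqrt{C_0/r}=\zeta/2$. This closes the induction.

Finally, $\P(z_t\ne Z)=\frac12\E(1-x_t^2)\ge3/8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gain}]
Any randomized estimator based on at most $N$ readings has mean absolute error at least $1/(8\sqrt N)$. Indeed, by Pinsker's inequality the laws of the readings at $\theta$ and at $\theta+N^{-1/2}$ are within total variation $1/2$. The two risks therefore sum to at least $N^{-1/2}/2$, and we integrate over $\theta\in[-1,0]$.

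Fix an integer $r\ge1$. If $t\le rH$, then $z_t$ depends on at most $rH$ readings. Otherwise rerun the loop from time $t-(r-1)H$ with the same readings and seeds, after setting the latents in the window at that time to zero. The discrepancy between the two runs starts at no more than $1$, and its bound shrinks by a factor $\beta$ in each block of $H$ steps. So the rerun output at time $t$ is within $\beta^r$ of $z_t$, and it depends on only $rH$ readings. In both cases,
\[
\E|\theta-z_t|\ge\frac1{8\sqrt{rH}}-\beta^r .
\]
Let $M=2H/(1-\beta)\ge2$ and $r=\lceil A\log M/(1-\beta)\rceil$. For $A\ge2$, we have $\beta^r\le M^{-A}$ and $rH\le AM\log M$. For a large absolute constant $A$, the second term above is at most half the first. Squaring gives $\E(\theta-z_t)^2\ge c/(M\log M)$.
\end{proof}

\end{document}
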